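\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rec}{\mathrm{rec}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{High-frequency limits of Hierarchical Tucker completion -- a dichotomy for smooth reflectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Da Silva and Herrmann complete seismic frequency slices from a subset of the receivers by fitting Hierarchical Tucker (HT) tensors. We determine how far this model can reduce storage and acquisition as the frequency grows. Our data are the geometrical optics reflections from a smooth, caustic-free reflector below a homogeneous medium, sampled on an $N\times N\times N\times N$ grid with a fixed number of points per wavelength. There are exactly two regimes. If the reflector is a cylinder along an acquisition axis, ranks of order $N$ suffice, and a convex program stably recovers the data to any fixed accuracy from $O(N)$ of the $N^2$ receivers. For every other reflector there is an explicit error level below which every dimension tree needs rank of order $N^2$. The fixed-rank completion problem then has no accurate isolated solution unless a constant fraction of the receivers is kept. For analytic reflectors this level is $0$ dB. For planes we find the order of the whole transition between the two regimes in terms of dip and azimuth.
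\end{abstract}
\maketitle

\section{Introduction}
A frequency slice of a 3D seismic survey is a tensor $\D$ indexed by two source coordinates $x_s,y_s$ and two receiver coordinates $x_r,y_r$. Da Silva and Herrmann \cite{DH} reconstruct it by solving
\begin{equation}\label{eq:ls}
\min_{\X\in\mathcal H}\ \tfrac12\|P_\Omega\X-b\|_2^2,
\end{equation}
where $\mathcal H$ is a manifold of HT tensors of fixed ranks and $P_\Omega$ retains all sources but only some receivers. Their dimension tree separates $(x_s,x_r)$ from $(y_s,y_r)$. They observe that the singular values decay quickly for this choice, and they obtain good reconstructions with $75\%$ of the receivers removed. They also report that the problem becomes harder at higher frequencies.

We ask whether better algorithms, trees or receiver layouts could drive the fraction of receivers to zero as the frequency grows. The answer depends only on the shape of the reflector. It is yes for a horizontal interface, which is the first example of \cite{DH}. It is no for a plane with an arbitrarily small dip in a direction oblique to the grid.

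\subsection{Previous Work}
The grouping of indices used in \cite{DH} goes back to Demanet \cite{Dem} and Demanet and Ying \cite{DY}. They bound separation ranks of two-dimensional wave propagators in a wave atom frame, and discuss how the orientation of a wave guide affects these ranks. The grouping has since become standard in seismic matrix completion \cite{Kumar,Lopez}, where its low rank is supported by experiment. Midpoint-offset coordinates are the usual alternative \cite{KS}.

The closest lower bounds are those of Engquist and Zhao \cite{EZ}, who show that separating sources from receivers in a Helmholtz Green's function takes a number of terms that grows as a power of the frequency. This is the matricization that \cite{DH} avoids. Ranks of oscillatory kernels are tied to the mixed Hessian of the phase by H\"ormander's estimate \cite{Hor}, which we use. Our main task is to decide when that Hessian degenerates for groupings that mix sources with receivers. Butterfly factorizations \cite{Kiel} compress oscillatory tensors without requiring low-rank matricizations, and our bounds do not restrict them.

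For recovery, Heiman, Schechtman and Shraibman \cite{HSS} combine the max-norm with expander graphs; see \cite{HZ} for tensors and \cite{Lopez} for the use of spectral gaps in survey design. At ranks of order $N$, the error bound of \cite{HSS} is uninformative once half of the receivers are missing. We adapt its argument to whole receiver gathers.

\subsection{Contributions and Organization}
Section \ref{sec:not} defines the data model: geometrical optics, constant velocity, a smooth reflector without caustics, and frequency proportional to $N$. Section \ref{sec:osc} reduces ranks to Hessians. Section \ref{sec:geom} contains the main step, a description up to null sets of where the three mixed Hessians of a reflection travel time are singular.

Let $\vartheta$ be the fraction of the energy reflected at points where the reflector slopes in both the $x$ and the $y$ direction. In Section \ref{sec:comp} we show that $\sqrt\vartheta$ is exactly the limiting relative error of HT tensors with $o(N^4)$ parameters, and that $\vartheta=0$ only for cylinders along an acquisition axis. Below the error $\sqrt\vartheta$, both \eqref{eq:ls} and nuclear norm minimization need order $N^2$ receivers. When $\vartheta=0$, order $N$ receivers are necessary for \eqref{eq:ls}, and they suffice for stable convex recovery.

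In Section \ref{sec:ex} we show that a plane of dip $\theta$ and azimuth $\varphi$ requires a rank and a number of receivers of order $N+\sin^2\theta\,|\sin2\varphi|\,N^2$, where the receiver count refers to local uniqueness in \eqref{eq:ls}. We also extend the rank lower bound to several disjoint reflectors sampled without aliasing, and to reflectors of nonzero Gauss curvature in midpoint-offset coordinates.

\section{Notation}\label{sec:not}
Tensors are complex and $\|\X\|_2$ is their Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. All statements are for sufficiently large $N$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on everything except $N$ and the sampling set, unless we say otherwise.

\subsection{Reflection data}
Sources $s=(x_s,y_s)$ and receivers $r=(x_r,y_r)$ lie in the square $S=[0,1]^2$, which we regard as a subset of the plane $\mathbb R^2\times\{0\}$. The wave speed is $1$.

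\begin{defn}
A \emph{reflector} is a smooth, properly embedded surface $\Sigma\subset\mathbb R^3$ such that, for all $s,r\in S$, the travel time
\[
\tau(s,r)=\min_{z\in\Sigma}\,(|s-z|+|z-r|)
\]
is attained at a unique point, which is a nondegenerate minimum and lies strictly below the acquisition plane. The reflector is \emph{aligned} if the distance $d_\Sigma(s)=\tau(s,s)/2$ depends on at most one of the two coordinates of $s\in S$.
\end{defn}

Planes passing below $S$ are reflectors, and so are smooth boundaries of convex bodies below the acquisition plane. Alignment means that the illuminated part of $\Sigma$ is a piece of a cylinder with generators parallel to the $x$ or the $y$ axis. By the implicit function theorem, $\tau$ is smooth near $S\times S$, and it is analytic if $\Sigma$ is.

We fix $\gamma>0$ and a smooth, nowhere vanishing amplitude $a$, and set
\begin{equation}\label{eq:data}
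\D(s,r)=a(s,r)\,e^{i\omega\tau(s,r)},\qquad \omega=\gamma N,\qquad s,r\in N^{-1}\{0,\dots,N-1\}^2 .
\end{equation}
This is the geometrical optics field. For a perfectly reflecting plane it is exact, with $a$ a multiple of $1/\tau$. Let $\mu$ be the probability measure on $S\times S$ with density proportional to $|a|^2$. If $(n_1,n_2,n_3)$ is the normal to $\Sigma$ at the reflection point of $(s,r)$, the \emph{oblique fraction} is
\[
\vartheta=\mu\{(s,r):n_1n_2\ne0\}.
\]

\subsection{Ranks and receivers}
For a set $t$ of modes, $X^{(t)}$ is the matricization of $\X$ with rows indexed by $t$. The hierarchical ranks of $\X$ are the ranks of $X^{(t)}$ at the nodes $t$ of a binary dimension tree whose leaves are the four modes. Each such tree separates two modes from the other two in exactly one way, which up to complements is one of
\[
t_1=\{x_s,x_r\},\qquad t_2=\{x_s,y_r\},\qquad t_3=\{x_s,y_s\}.
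\]
The tree of \cite{DH} uses $t_1$. The ranks at all other nodes are at most $N$.

\begin{defn}
For $0<\eps<1$, an \emph{$\eps$-approximation} is a tensor $\X$ with $\|\X-\D\|_2<\eps\|\D\|_2$. We write $K_\eps(t)$ for the least rank of $X^{(t)}$ among $\eps$-approximations, and $K_\eps=\min_iK_\eps(t_i)$. We write $R_\eps$ for the least size of a set of receivers for which some $\eps$-approximation $\X$ is, for some tree, an isolated point among the tensors that have the same hierarchical ranks as $\X$ and agree with it at those receivers.
\end{defn}

The tree, the ranks and the receivers may all be chosen with knowledge of $\D$. With fewer than $R_\eps$ receivers, no $\eps$-approximation is an isolated minimizer of \eqref{eq:ls}, whatever $b$ is.

\section{Ranks of Oscillatory Tensors}\label{sec:osc}
In this section $\tau$ is any smooth real phase near a closed box in $\mathbb R^4$. We define $\D$ and $\mu$ as above, using the points of $N^{-1}\mathbb Z^4$ in that box. The row and column variables of a matricization are denoted by $x$ and $y$.

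\subsection{A spectral norm bound}
We use H\"ormander's estimate \cite{Hor} in the following form. Let $A,B\subset\mathbb R^j$ be compact, let $\psi$ and $a$ be smooth near $A\times B$, and suppose that $\psi$ is real with $\det\psi_{xy}\neq0$ on $A\times B$. Then the integral operator from $L^2(B)$ to $L^2(A)$ with kernel $ae^{i\omega\psi}$ satisfies
\begin{equation}\label{eq:hor}
\|ae^{i\omega\psi}\|_{\rm op}\le C\omega^{-j/2}.
\end{equation}
The constant is uniform as long as $A$ and $B$ stay bounded, $|\det\psi_{xy}|$ stays bounded below, and $\psi$ and $a$ stay bounded in $C^\infty$ on a neighbourhood of fixed size.

\begin{proposition}\label{prop:sample}
Let $k$ be smooth near $A\times B$. Let $E=(k(x,y))$, where $x$ and $y$ run over points of $N^{-1}\mathbb Z^j$ whose cells $x+[0,1/N]^j$ and $y+[0,1/N]^j$ lie in $A$ and $B$. Then
\begin{equation}\label{eq:sample}
\|E\|\le\sum_{n,n'\in\{0,1\}^j}N^{j-|n|-|n'|}\,\|\partial_x^n\partial_y^{n'}k\|_{\rm op}.
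\end{equation}
In particular, if $\det\psi_{xy}\ne0$ on a closed box, the values of $ae^{i\gamma N\psi}$ at the lattice points of that box form a matrix of norm at most $CN^{j/2}$.
\end{proposition}

The proof is in Appendix \ref{app:sample}.

\subsection{Ranks and the mixed Hessian}

\begin{proposition}\label{prop:rank}
Fix a set of modes $t$, and let $G_j$ be the set where $\rank\tau_{xy}\ge j$, for $j=1,2$.
\begin{enumerate}
\item If $\eps^2<\mu(G_j)$, then $K_\eps(t)\ge cN^j$. This holds uniformly in a $C^\infty$ neighbourhood of $(\tau,a)$.
\item If $|t|=2$ and $\eps^2>\mu(G_2)$, then $K_\eps(t)=o(N^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose finitely many disjoint closed boxes, of total measure $\mu_0>\eps^2$, on each of which some fixed $j\times j$ minor of $\tau_{xy}$ does not vanish. In each box, freeze the $4-2j$ variables that do not index this minor. This divides the entries in the boxes into $O(N^{4-2j})$ submatrices $E$ of $D^{(t)}$, and $\|E\|^2\le CN^j$ by Proposition \ref{prop:sample}. The squared distance from $E$ to a matrix of rank at most $k$ is at least $\|E\|_F^2-k\|E\|^2$. Hence $\rank X^{(t)}\le k$ implies
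\[
\|\X-\D\|_2^2\ge(\mu_0-o(1))\|\D\|_2^2-CkN^{4-j}.
\]
Since $\|\D\|_2^2\asymp N^4$, the bound follows. The same boxes serve for nearby phases and amplitudes.

(2) Partition the domain by a grid of cubes of side $\ell$. Set $\X=0$ on the cubes whose closures lie in $G_2$. The closure of any other cube contains a point $(x_0,y_0)$ at which $e^T\tau_{xy}=0$ for some unit vector $e$. On this cube, $\psi(x,y)=\tau(x,y)-\tau(x,y_0)$ satisfies
\[
|e\cdot\psi_x|\le C\ell^2,\qquad |\psi_x|\le C\ell .
\]
Tile the range of $x$ by rectangles of length $\eta/(N\ell^2)$ along $e$ and of width $\eta/(N\ell)$. For large $N$ there are at most $CN^2\ell^5/\eta^2$ tiles, and $ae^{i\omega\psi}$ changes by at most $C\eta$ as $x$ moves within a tile. Here $C$ is independent of $\ell$ and $\eta$.

Replace all rows of $ae^{i\omega\psi}$ in a tile by one of them, and multiply by $e^{i\omega\tau(x,y_0)}$. This defines $\X$ on the cube, with rank at most the number of tiles. Summing over the $O(\ell^{-4})$ cubes gives
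\[
\rank X^{(t)}\le C\ell N^2/\eta^2,\qquad \|\X-\D\|_2^2\le(\mu(G_2)+C\eta^2+o(1))\|\D\|_2^2 .
\]
We fix $\eta$ so that $\X$ is an $\eps$-approximation, and then take $\ell$ arbitrarily small.
\end{proof}

\section{Geometry of the Reflection Travel Time}\label{sec:geom}
We return to a reflector and write $\Delta_i=\det\tau_{xy}$ for the split $t_i$. The idea is to hold the reflection point fixed and vary the direction of the incident ray. Up to a nonzero factor, $\Delta_i$ is then a rational function of this direction, whose coefficients involve only the depth, slope and curvature at one point.

\subsection{The three determinants}
The normal at a reflection point bisects two upward rays. So $\Sigma$ is locally a graph $z=(w,-h(w))$, with $w\in\mathbb R^2$ and $h>0$. Put $q=\nabla h$. The normal is parallel to $(q,1)$, and therefore $\vartheta=\mu\{q_1q_2\neq0\}$.

Let $(p,\nu)$ and $(p',\nu')$ be the unit vectors from $z$ to $s$ and to $r$, where $p,p'\in\mathbb R^2$ and $\nu,\nu'>0$. With $\xi=p/\nu$ and $\xi'=p'/\nu'$, we have $\nabla\tau=(p,p')$ and
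\begin{equation}\label{eq:ray}
s=w+h\xi,\qquad r=w+h\xi',\qquad p+p'-(\nu+\nu')q=0 .
\end{equation}
The last expression is $-\Phi_w$, where $\Phi=|s-z|+|z-r|$. Put $u=(\nu+\nu')/\nu$ and $u'=(\nu+\nu')/\nu'$. Since $(p',\nu')=(\nu+\nu')(q,1)-(p,\nu)$ has unit length,
\begin{equation}\label{eq:u}
u=u(\xi)=\frac{2(1+q\cdot\xi)}{1+|q|^2},\qquad \xi'=\frac{uq-\xi}{u-1},\qquad u'=u(\xi')=\frac{u}{u-1}.
\end{equation}
Thus $(s,r)$ is a smooth function of $(w,\xi)$, and the smooth map $(s,r)\mapsto(w,\xi)$ is a local diffeomorphism. The case $s=r$ corresponds to $\xi=\xi'=q$ and $u=u'=2$.

\begin{proposition}\label{prop:formula}
The determinant $\Delta_3$ never vanishes. For $i=1,2$, the determinant $\Delta_i$ is a nowhere vanishing multiple of
\begin{equation}\label{eq:F}
F_i=u\,\xi_1\xi_2\,Q(\xi')+u'\xi_1'\xi_2'\,Q(\xi)+E_i,
\end{equation}
where
\begin{align*}
Q(\xi)&=h^2\det(h'')\,\xi_1\xi_2+h\,(e_1+\xi_1q)^T\adj(h'')\,(e_2+\xi_2q),\\
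E_1&=-q_1q_2(\xi_1-\xi_1')(\xi_2-\xi_2'),\\
E_2&=-(1+q_1\xi_1+q_2\xi_2')(1+q_1\xi_1'+q_2\xi_2).
\end{align*}
\end{proposition}

\begin{proof}
We differentiate \eqref{eq:ray}, as in paraxial ray theory. Using $d\nu=-\xi\cdot dp$ and $d\xi=\nu^{-1}(I+\xi\xi^T)dp$, we obtain
\[
\mathcal N\begin{pmatrix}d(p,p')\\ dw\end{pmatrix}=\begin{pmatrix}d(s,r)\\0\end{pmatrix},\qquad
\mathcal N=\begin{pmatrix}M&L^T\\L&-G\end{pmatrix},
\]
where
\[
M=\frac h\nu(I+\xi\xi^T)\oplus\frac h{\nu'}(I+\xi'\xi'^T),\qquad L=(I+q\xi^T,\ I+q\xi'^T),\qquad G=(\nu+\nu')h''.
\]
Varying $w$ with $s$ and $r$ fixed shows that $\Phi_{ww}=G+LM^{-1}L^T$. This matrix is invertible by assumption. Hence $\mathcal N$ is invertible, and the Hessian of $\tau$ is the upper left $4\times4$ block of $\mathcal N^{-1}$. For a split $t$, let $L_t$ consist of the columns of $L$ indexed by $t$. Jacobi's identity for complementary minors gives
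\begin{equation}\label{eq:jacobi}
\det\tau_{xy}=\pm\frac{F}{\det\mathcal N},\qquad F=\det\begin{pmatrix}M_{t,t^c}&L_t^T\\L_{t^c}&-G\end{pmatrix}.
\end{equation}
For $t_3$ the block $M_{t,t^c}$ is zero, so $F=(1+q\cdot\xi)(1+q\cdot\xi')$. This is positive by \eqref{eq:u}, because $u,u'>0$.

The columns of $L$ are $v_i=e_i+\xi_iq$ and $v_i'=e_i+\xi_i'q$. For $t_1$ we have $L_t=(v_1,v_1')$ and $L_{t^c}=(v_2,v_2')$. For $t_2$ we have $L_t=(v_1,v_2')$ and $L_{t^c}=(v_2,v_1')$. In both cases $M_{t,t^c}=h\operatorname{diag}(\xi_1\xi_2/\nu,\ \xi_1'\xi_2'/\nu')$ and $\det L_t\det L_{t^c}=E_i$. If $G$ is invertible, then $F=\det G\,\det(M_{t,t^c}+L_t^TG^{-1}L_{t^c})$, which expands to
\[
F=h^2\det(h'')\,uu'\xi_1\xi_2\xi_1'\xi_2'+hu\,\xi_1\xi_2\,v_1'^T\adj(h'')v_2'+hu'\xi_1'\xi_2'\,v_1^T\adj(h'')v_2+E_i .
\]
By continuity this holds for every $h''$. Since $uu'=u+u'$, it equals \eqref{eq:F}.
\end{proof}

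\subsection{Where the determinants vanish}

\begin{proposition}\label{prop:zero}
We have $\Delta_2\ne0$ almost everywhere on $S\times S$. The sets $\{\Delta_1=0\}$ and $\{q_1q_2=0\}$ differ by a null set.
\end{proposition}

\begin{proof}
Fix $w$ and regard $F_i$ as a rational function of $\xi\in\mathbb R^2$, by means of \eqref{eq:u}. Suppose that $q_1q_2\ne0$ and that $F_i\equiv0$ for $i=1$ or $i=2$.

Take $\zeta\in\mathbb R^2$ with $2q\cdot\zeta=1+|q|^2$ and $\zeta_1\zeta_2\neq0$, and let $\xi=\rho\zeta$ with $\rho\to\infty$. Then $u=\rho+O(1)$, $u'\to1$ and $\xi'=q-\zeta+O(1/\rho)$. Therefore
\[
F_i=\rho^3\zeta_1\zeta_2\,Q(q-\zeta)+O(\rho^2).
\]
The points $q-\zeta$ fill the line $\{u=1\}$, with two exceptions. So $Q$ vanishes on this line, and $u-1$ divides $Q$. The quadratic part of $Q$ is a multiple of $\xi_1\xi_2$ and is divisible by $q\cdot\xi$. Because $q_1q_2\ne0$, it is zero. Hence $Q=\Lambda(u-1)$ for a constant $\Lambda$, and \eqref{eq:F} becomes
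\[
F_i=\Lambda(u'\xi_1\xi_2+u\,\xi_1'\xi_2')+E_i .
\]
Along the same rays this equals $\rho^2\zeta_1\zeta_2(\Lambda-q_1q_2)+O(\rho)$, which forces $\Lambda=q_1q_2$. Evaluating at $\xi=q$ now gives
\[
F_1=4q_1^2q_2^2>0,\qquad\text{respectively}\qquad F_2=4q_1^2q_2^2-(1+|q|^2)^2<0,
\]
a contradiction. Thus neither $F_1$ nor $F_2$ vanishes identically when $q_1q_2\neq0$. When $q_1q_2=0$, formula \eqref{eq:F} gives $F_2=-(1+|q|^2)^2\neq0$ at $\xi=q$.

A nonzero rational function vanishes on a null set. By Fubini's theorem in the local coordinates $(w,\xi)$, we get $\Delta_2\ne0$ almost everywhere, and $\Delta_1\ne0$ almost everywhere on $\{q_1q_2\ne0\}$.

Finally, $\nabla q_1=0$ at almost every $w$ with $q_1(w)=0$. At such a point $\det h''=0$ and $\adj h''=h_{22}e_1e_1^T$, while $e_1^T(e_2+\xi_2q)=0$. Hence $Q\equiv0$ and $E_1\equiv0$, so $F_1\equiv0$. The case $q_2=0$ is symmetric.
\end{proof}

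\subsection{Aligned reflectors}

\begin{proposition}\label{prop:aligned}
A reflector is aligned if and only if $\vartheta=0$. If it is analytic and not aligned, then $\vartheta=1$. If $d_\Sigma$ depends only on the $x$ coordinate, then
\begin{equation}\label{eq:cyl}
\tau=T(x_s,x_r,y_s-y_r),\qquad T(x_s,x_r,o)=\sqrt{\sigma(x_s,x_r)^2+o^2},
\end{equation}
where $\sigma$ is smooth and positive, and $T_{x_so}\ne0$ almost everywhere.
\end{proposition}

\begin{proof}
For $0<\lambda<1$, put $m_\lambda=(1-\lambda)s+\lambda r\in S$. Then
\[
(|s-z|+|z-r|)^2=\inf_\lambda\Big(\frac{|s-z|^2}{\lambda}+\frac{|z-r|^2}{1-\lambda}\Big)=|s-r|^2+\inf_\lambda\frac{|z-m_\lambda|^2}{\lambda(1-\lambda)} .
\]
Minimizing over $z\in\Sigma$ gives a form of the dip moveout identity \cite{FG},
\[
\tau(s,r)^2=|s-r|^2+\inf_\lambda\frac{d_\Sigma(m_\lambda)^2}{\lambda(1-\lambda)} .
\]
If $d_\Sigma$ depends only on $x$, this proves \eqref{eq:cyl}, with $\sigma$ the restriction of $\tau$ to $y_s=y_r$. By \eqref{eq:ray} we then have $(\nu+\nu')q_2=\tau_{y_s}+\tau_{y_r}=0$, so $\vartheta=0$. At $y_s=y_r$ we have $\tau_{x_sy_r}=0$, so $\Delta_3\ne0$ implies $\sigma_{x_sx_r}\ne0$. Hence $\sigma_{x_s}$, and with it $T_{x_so}=-\sigma\sigma_{x_s}o/T^3$, is nonzero almost everywhere.

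Conversely, let $\vartheta=0$. By continuity $q_1q_2=0$ on all of $S\times S$. Taking $s=r$, we see that $f=d_\Sigma$ satisfies $f_xf_y\equiv0$ on $S$. Near a point where $f_x\ne0$ we have $f_y\equiv0$, and so $f_{xy}=0$. It follows that $f_x$ is a nonzero constant on the whole line $x=\text{const}$ through that point. Likewise, if $f_y\ne0$ somewhere, then $f_y\neq0$ on a whole line $y=\text{const}$. Two such lines would meet, so one of $f_x,f_y$ vanishes identically.

If $\Sigma$ is analytic, so is $(\nu+\nu')^2q_1q_2=(\tau_{x_s}+\tau_{x_r})(\tau_{y_s}+\tau_{y_r})$. This function vanishes either identically or on a null set.
\end{proof}

\section{Compression and Completion}\label{sec:comp}
We now translate the geometry into ranks and receiver counts, beginning with the construction for aligned reflectors.

\subsection{Factorizing the receiver gathers}
Let $X_{ij}\in\mathbb C^{N\times N}$ be the slice of $\X$ at the receiver $(i/N,j/N)$, with rows indexed by $x_s$ and columns by $y_s$. These slices are the blocks of $X^{(t_1)}$. Define
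\[
\|\X\|_\rec=\inf\Big\{\max_i\|A_i\|\,\max_j\|B_j\|\ :\ X_{ij}=A_iB_j^*\ \text{ for all } i,j\Big\}.
\]
This is the block analogue of the max-norm, or Schur multiplier norm. We have $\|\X\|_\rec\le\kappa$ exactly when $X^{(t_1)}$ is the upper right corner of a positive semidefinite $2N^2\times2N^2$ matrix whose $N\times N$ diagonal blocks are at most $\kappa I$. So $\|\cdot\|_\rec$ is a norm, and its balls are given by semidefinite constraints.

\begin{proposition}\label{prop:factor}
Let $\Sigma$ be aligned and let $\eta>0$. There are a constant $\Gamma$, a tensor $\D'$ and numbers $\delta_i$ such that, after exchanging $x$ and $y$ if necessary,
\[
\rank D'^{(t_1)}\le\Gamma N,\qquad \|\D'\|_\rec\le\Gamma\sqrt N,\qquad \|D_{ij}-D'_{ij}\|_F^2\le\delta_i,\qquad \sum_i\delta_i\le\eta^2N^3 .
\]
\end{proposition}

\begin{proof}
We may assume \eqref{eq:cyl}. Given $0<\eta'<1$, choose finitely many disjoint closed boxes on which $T_{x_so}\ne0$ and which cover $[0,1]^2\times[-1,1]$ up to measure $\eta'$. Let $\chi$ be the indicator of their union. With $o$ running over the $2N-1$ values of $y_s-y_r$, put
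\[
A_i(x_s,o)=(\chi e^{i\omega T})(x_s,i/N,o),\qquad B_j(y_s,o)=\mathbf 1\{o=y_s-j/N\}.
\]
Then $\|B_j\|=1$, and Proposition \ref{prop:sample} gives $\|A_i\|\le C\sqrt N$ uniformly in $i$. The products $A_iB_j^*$ are the slices of $\chi e^{i\omega\tau}$.

Choose a polynomial $\tilde a$ with $|a-\tilde a|\le\eta'$ and let $\D'=\tilde a\chi e^{i\omega\tau}$. Each monomial of $\tilde a$ multiplies $A_i$ and $B_j$ by diagonal contractions, which gives the first two bounds. Let $n_i$ count the grid pairs $(x_s,o)$ with $\chi(x_s,i/N,o)=0$. We can take $\delta_i=\eta'^2N^2+n_i\max|a|^2$. Since $\sum_in_i\le(\eta'+o(1))N^3$, the last bound holds for small $\eta'$.
\end{proof}

\subsection{Hierarchical ranks}

\begin{thm}\label{thm:rank}
Let $\D$ be the data \eqref{eq:data} of a reflector, and let $0<\eps<1$.
\begin{enumerate}
\item $K_\eps(t_2)\asymp K_\eps(t_3)\asymp N^2$, and $K_\eps(t)\asymp N$ for each single mode $t$.
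\item $K_\eps(t_1)\asymp N^2$ if $\eps^2<\vartheta$, and $K_\eps(t_1)=o(N^2)$ if $\eps^2>\vartheta$.
\item If the reflector is aligned, then $K_\eps(t_1)\asymp N$. Otherwise $\vartheta>0$, and $\vartheta=1$ if it is also analytic.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:rank}. By Propositions \ref{prop:formula} and \ref{prop:zero}, $\mu(G_2)$ equals $\vartheta$ for $t_1$ and equals $1$ for $t_2$ and $t_3$. For a single mode, $\mu(G_1)=1$ because $\Delta_3\neq0$. This proves (1) and (2). For an aligned reflector, Proposition \ref{prop:aligned} gives $\mu(G_1)=1$ for $t_1$, and Proposition \ref{prop:factor} gives the matching upper bound. The statements about $\vartheta$ are in Proposition \ref{prop:aligned}.
\end{proof}

Every tree has a node whose children are both leaves. If its rank is $k$ and theirs are $k_1,k_2$, then its transfer tensor has $k_1k_2k\ge k^2$ entries. On the other hand, the tree of \cite{DH} needs at most $4N^2+2N^2k+k^2$ parameters in total. So the best limiting signal-to-noise ratio of HT tensors with $o(N^4)$ parameters is exactly $-10\log_{10}\vartheta$ dB.

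\subsection{The number of receivers}

\begin{proposition}\label{prop:rec}
Fix a tree, and let $\X$ have ranks $k,k_1,k_2$ at a node $t$ and its two leaf children. If a linear map $P$ has fewer than $k_1k_2k$ outputs, then $P$ is constant on a complex line through $\X$, all but finitely many points of which have the hierarchical ranks of $\X$. Moreover, the data of a reflector satisfy
\begin{equation}\label{eq:KR}
cK_\eps\le R_\eps\le2K_\eps(t_1)+2N .
\end{equation}
\end{proposition}

\begin{proof}
In a minimal HT representation, $X^{(t)}=(U_2\otimes U_1)BV^T$, where $B$ is the $k_1k_2\times k$ transfer matrix and $U_1,U_2,V$ have full column rank. Varying $B$ alone gives a linear space of dimension $k_1k_2k$ that contains $\X$ and in which no hierarchical rank exceeds that of $\X$. It contains some $\Y\ne0$ with $P\Y=0$. A minor that is nonzero at $\X$ vanishes at only finitely many points of the line $\X+\mathbb C\Y$. This proves the first claim.

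Each receiver supplies $N^2$ numbers. For an $\eps$-approximation, $k\ge K_\eps$, and $k_1,k_2\ge cN$ by Theorem \ref{thm:rank}. This gives the left inequality in \eqref{eq:KR}.

For the right inequality, put $n=\lceil K_\eps(t_1)/N\rceil$. By perturbing the factors of an $\eps$-approximation, we obtain one for which $X^{(t_1)}$ has rank $nN$ and the block $(X_{ij})_{i,j<n}$ is invertible. The Schur complement of this block must vanish in every matrix of rank $nN$ that contains it. Hence the receivers with $\min(i,j)<n$ determine $\X$, and there are at most $2nN$ of them.
\end{proof}

\begin{thm}\label{thm:rec}
Let $\D$ be the data of a reflector, and let $0<\eps<1$.
\begin{enumerate}
\item If the reflector is aligned, then $R_\eps\asymp N$.
\item If $\eps^2<\vartheta$, then $R_\eps\asymp N^2$. For any tree and any linear measurement map with at most $cN^4$ outputs, no $\eps$-approximation is an isolated minimizer of \eqref{eq:ls}.
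\item If $\eps^2<\vartheta$ and $\Omega$ is any set of at most $cN^4$ entries, then no $\eps$-approximation minimizes a nonzero, nonnegative combination of the norms $\|X^{(t)}\|_*$, $1\le|t|\le3$, subject to $P_\Omega\X=P_\Omega\D$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (1) and (2) follow from Theorem \ref{thm:rank} and Proposition \ref{prop:rec}. For (3), fix $\eps<\eps'<\sqrt\vartheta$. Let $j=\min(|t|,4-|t|)$ and $k=K_{\eps'}(t)-1$, so that $k\asymp N^j$. Let $\X$ be an $\eps$-approximation. Truncating $X^{(t)}$ to rank $k$ changes it by at most $\|X^{(t)}\|_*/\sqrt k$ in Frobenius norm, and cannot produce an $\eps'$-approximation. Therefore
\[
\|X^{(t)}\|_*\ge(\eps'-\eps)\sqrt k\,\|\D\|_2\ge c'N^{2+j/2}.
\]
The tensor that equals $\D$ on $\Omega$ and zero elsewhere is feasible, and its nuclear norm for $t$ is at most $CN^{j/2}|\Omega|^{1/2}$. If $c$ is small, this is strictly smaller for every $t$.
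\end{proof}

\subsection{Stable recovery}
The upper bound on $R_\eps$ concerns uniqueness only. For aligned reflectors, the same order of receivers also suffices for recovery from noisy samples of $\D$ itself. We describe the receivers by a mask $W\in\{0,1\}^{N\times N}$, with second singular value $\sigma_2(W)$.

\begin{thm}\label{thm:stable}
Let $\D$ be the data of an aligned reflector, and let $0<\eps<1$. There are constants $\Gamma,\lambda>0$ with the following property. Suppose that $W$ has $m\geq1$ ones in every row and column and that $\sigma_2(W)\le\lambda m$. Then, for every $b$, every solution $\hat\X$ of
\[
\min_\X\|P_\Omega\X-b\|_2\quad\text{subject to}\quad\|\X\|_\rec\le\Gamma\sqrt N
\]
satisfies
\[
\|\hat\X-\D\|_2\le\eps\|\D\|_2+2\sqrt{N/m}\,\|b-P_\Omega\D\|_2 .
\]
The same holds with the additional constraint $\rank X^{(t_1)}\le\Gamma N$.
\end{thm}

\begin{proof}
Let $Y_{ij}=A_iB_j^*$, so that $\|Y_{ij}\|_F^2=\langle A_i^*A_i,B_j^*B_j\rangle$. The matrix with entries $1-(N/m)W_{ij}$ has norm $(N/m)\sigma_2(W)\le\lambda N$. Hence
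\[
\|\Y\|_2^2-\frac Nm\|P_\Omega\Y\|_2^2\le\lambda N\Big(\sum_i\|A_i^*A_i\|_F^2\Big)^{1/2}\Big(\sum_j\|B_j^*B_j\|_F^2\Big)^{1/2}.
\]
Since $A_i$ has $N$ rows, $\|A_i^*A_i\|_F^2\le N\|A_i\|^4$, and similarly for $B_j$. Thus every tensor $\Y$ satisfies
\begin{equation}\label{eq:mix}
\|\Y\|_2\le\sqrt{N/m}\,\|P_\Omega\Y\|_2+\sqrt\lambda\,N^{3/2}\|\Y\|_\rec .
\end{equation}
Take $\D'$ and $\Gamma$ from Proposition \ref{prop:factor}. Because $W$ has constant row and column sums, both $\|\D-\D'\|_2$ and $\sqrt{N/m}\,\|P_\Omega(\D-\D')\|_2$ are at most $\eta N^2$. Because $\D'$ is feasible, $\|P_\Omega(\hat\X-\D')\|_2\le2\|P_\Omega\D'-b\|_2$. Applying \eqref{eq:mix} to $\hat\X-\D'$ gives
\[
\|\hat\X-\D\|_2\le(3\eta+2\Gamma\sqrt\lambda)N^2+2\sqrt{N/m}\,\|b-P_\Omega\D\|_2 .
\]
It remains to choose first $\eta$ and then $\lambda$ small enough.
\end{proof}

\begin{remark}
Fix an even $m\ge4$. By Friedman's theorem \cite{Fr}, the adjacency matrix of a random $m$-regular graph on $N$ vertices has $\sigma_2\le2\sqrt{m-1}+1$ with probability tending to one. So Theorem \ref{thm:stable} applies with $mN$ receivers, where $m$ does not depend on the frequency.
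\end{remark}

\section{Examples}\label{sec:ex}
\subsection{A dipping plane}
Let $\Sigma$ be the plane with $d_\Sigma(x,y)=d_0+\alpha x+\beta y$, where $\alpha^2+\beta^2<1$ and $d_\Sigma>0$ on $S$. Its dip and azimuth are given by $(\alpha,\beta)=\sin\theta\,(\cos\varphi,\sin\varphi)$. The method of images gives the exact reflected field, up to a constant factor, with
\[
\tau^2=|s-r|^2+4d_\Sigma(s)d_\Sigma(r),\qquad a=1/\tau .
\]

\begin{thm}\label{thm:plane}
Fix $\gamma>0$ and $0<\eps<1$. Uniformly over compact sets of admissible $(d_0,\alpha,\beta)$,
\[
K_\eps\asymp R_\eps\asymp N+|\alpha\beta|N^2 .
\]
\end{thm}

\begin{proof}
The lower bounds of Theorem \ref{thm:rank}(1) hold uniformly, by compactness and the last sentence of Proposition \ref{prop:rank}(1). So does the bound $K_\eps(t_1)\ge cN$, because $\mu(G_1)=1$ for $t_1$ and every plane. The constant in \eqref{eq:KR} is therefore uniform as well. It remains to prove that
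\[
c|\alpha\beta|N^2\le K_\eps(t_1)\le C(N+|\alpha\beta|N^2).
\]
Write $x=(x_s,x_r)$ and $y=(y_s,y_r)$.

For the upper bound, note that $\tau^2=f_1(x)+f_2(y)+4\alpha\beta(x_sy_r+y_sx_r)$ for quadratic polynomials $f_1,f_2$ with bounded coefficients. Moreover, $e^{i\omega\tau}/\tau$ is a $CN$-Lipschitz function of $\tau^2$. Divide the range of $x$ into squares of side $\ell=\eta/(1+|\alpha\beta|N)$. Divide each square into $O(\ell N/\eta)$ classes according to the value of $\lfloor Nf_1(x)/\eta\rfloor$. Two rows of $D^{(t_1)}$ in the same class differ entrywise by $O(\eta)$, and there are $O(N/(\eta\ell))$ classes in total. Using one row for each class, with $\eta$ small, proves the bound.

For the lower bound, assume $\alpha\beta\ne0$ and put $(o_x,o_y)=s-r$ and $l=d_\Sigma(s)+d_\Sigma(r)$. Then
\[
\tau=g(l,o_x,o_y)=\big(l^2+o_x^2+o_y^2-(\alpha o_x+\beta o_y)^2\big)^{1/2}.
\]
A function $g(v)=(v^THv)^{1/2}$ on $\mathbb R^3$, with $H$ positive definite, satisfies $\adj g''=\det H\,vv^T/g^4$. This is clear for $H=I$ and follows in general by a linear change of variables. Introduce
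\[
\tilde x=(\alpha(x_s+x_r),\,o_x),\qquad \tilde y=(\beta(y_s+y_r),\,o_y),
\]
so that $l=2d_0+\tilde x_1+\tilde y_1$. In these variables the phase and the amplitude have uniformly bounded derivatives, and
\[
\det\tau_{\tilde x\tilde y}=g_{ll}\,g_{o_xo_y}-g_{lo_y}\,g_{o_xl}=-(1-\alpha^2-\beta^2)\,o_xo_y/\tau^4 .
\]
Choose $\delta>0$ so that the product set $\{|o_x|\ge\delta,\ |o_y|\ge\delta\}$ has $\mu$-measure at least $(1+\eps^2)/2$ for all planes in the family. Let $E$ be the corresponding submatrix of $D^{(t_1)}$. The cells of its grid points lie in $\{|o_x|,|o_y|\ge\delta/2\}$, where \eqref{eq:hor} holds uniformly in the variables $(\tilde x,\tilde y)$.

Returning to $(x,y)$ multiplies operator norms by $|4\alpha\beta|^{-1/2}$. Derivatives in $(x,y)$ are combinations of derivatives in $(\tilde x,\tilde y)$ with bounded coefficients. So \eqref{eq:sample} gives $\|E\|\le CN|\alpha\beta|^{-1/2}$. If $\rank X^{(t_1)}\le k$, then
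\[
\|\X-\D\|_2^2\ge\|E\|_F^2-k\|E\|^2\ge\Big(\frac{1+\eps^2}2-o(1)\Big)\|\D\|_2^2-\frac{CkN^2}{|\alpha\beta|}.
\]
An $\eps$-approximation therefore has $k\ge c|\alpha\beta|N^2$.
\end{proof}

The quadratic term takes over only when $|\alpha\beta|N$ exceeds a constant, and $|\alpha\beta|\le\frac12\sin^2\theta$. The tree of \cite{DH} thus remains effective for gently dipping planes over a wide range of frequencies.

\subsection{Several reflectors}

\begin{proposition}
Let $\D=\sum_e\D_e$ be the sum of the data of finitely many disjoint reflectors, and let $\gamma\le\pi$. Let $\vartheta$ be the average of their oblique fractions with weights $\int|a_e|^2$. If $\eps^2<\vartheta$, then $K_\eps\asymp R_\eps\asymp N^2$.
\end{proposition}

\begin{proof}
For $s\neq r$, the gradient $\nabla\tau_e$ determines two distinct rays and hence the reflection point. So for $e\ne e'$ the vector $\gamma\nabla(\tau_e-\tau_{e'})$ is nonzero off $\{s=r\}$. Its components lie in $(-2\pi,2\pi)$. Cut the grid into cubes of $J^4$ points, on which $\omega(\tau_e-\tau_{e'})$ is affine up to $O(J^2/N)$. Outside any fixed neighbourhood of $\{s=r\}$, summing a geometric series shows that each cube contributes $O(J^3)+o(1)$ to the sum of $\D_e\overline{\D_{e'}}$. As $J$ and the neighbourhood are arbitrary, this sum is $o(N^4)$ over any fixed box.

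Fix a split $t$. By Propositions \ref{prop:formula} and \ref{prop:zero}, we can restrict each $\D_e$ to finitely many disjoint closed boxes on which its mixed Hessian is invertible, in such a way that the sum $\Y$ of the restrictions satisfies
\[
\|\Y\|_2\ge\eps'\|\D\|_2,\qquad \langle\D,\Y\rangle=\|\Y\|_2^2+o(N^4),\qquad \|Y^{(t)}\|\le CN
\]
for some $\eps'>\eps$. For an $\eps$-approximation with $\rank X^{(t)}=k$ it follows that
\[
cN^4\le|\langle\X,\Y\rangle|\le\sqrt k\,\|\X\|_2\|Y^{(t)}\|\le C\sqrt k\,N^3 .
\]
Thus $K_\eps\asymp N^2$. The first part of Proposition \ref{prop:rec} gives $R_\eps\ge K_\eps^2/N^2$.
\end{proof}

\subsection{Midpoint-offset coordinates}

\begin{proposition}
Sample the field $ae^{i\omega\tau}$ of a reflector on $N^{-1}\mathbb Z^4$ in the coordinates $(m_x,m_y)=(s+r)/2$ and $(o_x,o_y)=s-r$, over a fixed box contained in $S\times S$. If the Gauss curvature is nonzero at the reflection point of almost every pair $(s,r)$, then $K_\eps\asymp N^2$ for every $0<\eps<1$.
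\end{proposition}

\begin{proof}
By Proposition \ref{prop:rank}, it suffices to show that the three mixed determinants are nonzero almost everywhere. Where $\det h''\ne0$, the map $w\mapsto q$ is a local diffeomorphism, so $q_1q_2\ne0$ almost everywhere. This settles the split $\{m_x,o_x\}$, whose determinant is a nonzero constant multiple of $\Delta_1$.

For the other two splits, the row and column variables are $U^T(s,r)$ and $V^T(s,r)$, where $U$ and $V$ are constant $4\times2$ matrices with invertible upper halves. Formula \eqref{eq:jacobi} holds, up to a nonzero constant, with $U^TMV$, $LU$ and $LV$ in place of $M_{t,t^c}$, $L_t$ and $L_{t^c}$. This gives
\[
F=\det h''\,\det(U^THV),\qquad H=\big[hu(I+\xi\xi^T)\oplus hu'(I+\xi'\xi'^T)\big]+L^T(h'')^{-1}L .
\]
Fix $w$ with $\det h''\neq0$ and $q_1q_2\ne0$, and let $\xi=\rho\zeta$ as in the proof of Proposition \ref{prop:zero}. After constant column operations, both upper halves equal $(\zeta,\zeta^\perp)$, where $\zeta^\perp=(-\zeta_2,\zeta_1)$. The first columns of $LU$ and $LV$ are then $O(\rho)$ and the second columns are $O(1)$. Hence
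\[
U^THV=\begin{pmatrix}h|\zeta|^4\rho^3+O(\rho^2)&O(\rho)\\O(\rho)&h|\zeta|^2\rho+O(1)\end{pmatrix}.
\]
So $F$ is a nonzero rational function of $\xi$, and Fubini's theorem finishes the proof.
\end{proof}

\section{Conclusions and discussion}
For a smooth reflector in a homogeneous medium, the dimension tree of \cite{DH} uses the only split that can compress the data at high frequency. It does so at every accuracy precisely when the reflector is a cylinder along an acquisition axis. In that case the fraction of receivers can be lowered to order $1/N$. In all other cases, once the error is below $\sqrt\vartheta$, the HT model saves at most a constant factor in storage and in receivers.

These bounds concern the fixed-rank model and its nuclear norm relaxations, rather than all methods of interpolation. In particular, Theorem \ref{thm:rec} shows that the samples leave an HT tensor undetermined, but it does not identify the tensor that the Gramian regularizer of \cite{DH} would select. Theorem \ref{thm:stable} concerns a different optimization problem from the one solved there, and we have not computed its constants. We have also not treated windowing, variable velocity or curvilinear grids. Polar grids remove the obstruction for a surface of revolution about a vertical axis, since $\tau$ then depends on the two angles only through their difference. We do not know which other reflectors admit such a grid.

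\appendix
\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}
\begin{proof}
In one variable,
\[
f(x)=\int_x^{x+1/N}Nf(v)\,dv+\int_x^{x+1/N}\big(N(v-x)-1\big)f'(v)\,dv .
\]
The cells have disjoint interiors. So the vector of samples of $f$ equals $S_0f+S_1f'$, where $S_0$ and $S_1$ map $L^2$ to $\ell^2$ with norms at most $N^{1/2}$ and $N^{-1/2}$. Applying the identity in each of $j$ variables, the samples of $f$ equal $\sum_nS_n\partial^nf$, with $n\in\{0,1\}^j$ and $\|S_n\|\le N^{j/2-|n|}$. Doing this in both $x$ and $y$ yields
\[
E=\sum_{n,n'}S_n\,(\partial_x^n\partial_y^{n'}k)\,S_{n'}^*,
\]
where the kernels act as integral operators. This proves \eqref{eq:sample}.

For the last statement, enlarge the box slightly so that it contains the cells. Each kernel $\partial_x^n\partial_y^{n'}(ae^{i\omega\psi})$ equals $\omega^{|n|+|n'|}e^{i\omega\psi}$ times an amplitude that is bounded in $C^\infty$ for $\omega\ge1$. By \eqref{eq:hor} and $\omega=\gamma N$, every term of \eqref{eq:sample} is $O(N^{j/2})$.
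\end{proof}

\end{document}
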